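# The local error bound and the Jacobian matrix of the smoothing system for the monotone complementarity problem over symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing Levenberg-Marquardt methods for the symmetric cone complementarity problem use a local error bound for the CHKS system $H(\varepsilon,x,y)=0$ as a weaker substitute for nonsingularity of $H'$. We determine how much weaker it is when the underlying map is monotone and real analytic. An error bound of order $\theta\in(1/2,1]$ holds on a ball around a solution if and only if strictly complementary solutions exist and, at those in the ball, the smallest singular value of $H'$ normal to the solution set is at least a fixed positive multiple of $\lambda_{\min}(x+y)^{1/\theta-1}$. The center of the ball need not be isolated or strictly complementary. For affine monotone problems with a strictly complementary solution, we determine the least residual at a given small distance up to constant factors, and show that the possible best orders are exactly the rational numbers in $[1/2,1]$. If moreover the solution set is polyhedral and the cone is a product of $m$ second-order cones and an orthant, the best order on small balls is one of $1/2,2/3,\dots,m/(m+1),1$.

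**Keywords:** complementarity problem; symmetric cone; local error bound; smoothing function; strict complementarity; Euclidean Jordan algebra

**MSC 2020:** 90C33, 90C31, 65K05

## 1. Introduction

Let $\mathcal V$ be a Euclidean Jordan algebra with unit $e$ and cone of squares $\mathcal K$. Given $F\colon\mathcal V\to\mathcal V$, the symmetric cone complementarity problem (SCCP) asks for $x$ with

$$x\in\mathcal K,\quad F(x)\in\mathcal K,\quad \langle x,F(x)\rangle=0. \tag{1.1}$$

Liu and Liu [15] apply a Levenberg-Marquardt (LM) method to the equivalent system $H(z)=0$, where $z=(\varepsilon,x,y)\in\mathbb R_+\times\mathcal V\times\mathcal V$ and

$$H(z)=\begin{pmatrix}\varepsilon\\ y-F(x)\\ \varphi(\varepsilon,x,y)\end{pmatrix},\qquad \varphi(\varepsilon,x,y)=x+y-\sqrt{(x-y)^2+2\varepsilon e}. \tag{1.2}$$

Let $\Omega$ be the zero set of $H$. Fix $z^*=(0,x^*,y^*)\in\Omega$ and $b>0$, and put $N=\{z:\varepsilon\ge0,\ \|z-z^*\|\le b\}$. An *error bound of order* $\theta$ holds on $N$ if, for some $C>0$,

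$$\operatorname{dist}(z,\Omega)\le C\|H(z)\|^\theta\quad\forall\,z\in N. \tag{1.3}$$

Following Yamashita and Fukushima [20], the paper [15] assumes (1.3) with $\theta=1$, on the ground that this is weaker than nonsingularity of the Jacobian matrix. We ask how much weaker it is for the system (1.2), and whether it can still be read from $H'$.

For smooth systems the relation is understood. Behling and Iusem [2] proved that an error bound of order one makes the solution set locally a manifold along which the Jacobian has constant rank. This does not cover (1.2). At a solution that is not strictly complementary, $\varphi(\varepsilon,x^*,y^*)$ has the eigenvalue $-\sqrt{2\varepsilon}$, so $H$ is not even Lipschitz continuous there. Indeed, since $\varphi(\varepsilon,0,0)=-\sqrt{2\varepsilon}\,e$, the global Lipschitz condition on $H'$ in [15] is never satisfied, and we do not use it.

For the unsmoothed residual, Ye and Zhou [21] gave sufficient conditions for order one on second-order cones. For optimality systems of semidefinite and more general conic programs, bounds of order one near a strictly complementary solution were obtained by Kang, Jiang and Yang [13], Jiang [12], and Ding, Lu and Yang [7]. The last paper also relates them to quadratic growth of augmented Lagrangians. Order one can fail at other solutions of the same problem, see Cui, Sun and Toh [6] and [7, Section 4.2.1]. There one still has bounds of order $1/2$, of the type studied by Sturm [19], Lourenço [16], and Ding and Udell [8].

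Orders between $1/2$ and $1$ are used in the superlinear convergence theory of Ahookhosh et al. [1] and of Lee and Wright [14]. However, we know of no affine monotone SCCP in the literature whose best order lies strictly between these values.

We answer the question for monotone $F$. Let $\rho(t)$ be the least value of $\|H\|$ on $N$ at distance $t$ from $\Omega$. Let $\sigma_N(t)$ be the least singular value of $H'$, normal to $\Omega$, over the solutions in $N$ with $\lambda_{\min}(x+y)\ge t$. If $F$ is affine and a strictly complementary solution exists, then up to constant factors

$$\rho(t)\asymp t\,\sigma_N(t)\qquad(t\downarrow0).$$

Thus the behavior of $H$ around its nonsmooth zeros is determined by its Jacobian matrices at the smooth ones. For analytic $F$ the same holds up to a term of order $t^2$. This gives a necessary and sufficient condition for (1.3) for every $\theta\in(1/2,1]$. With one further condition on $\Omega$, the criterion extends to monotone maps with a locally Lipschitz derivative. We then use the formula to find all best orders of affine monotone problems with a strictly complementary solution.

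Section 2 collects the algebraic tools. Section 3 proves the formula and the criterion. Section 4 restricts the possible orders in the affine case, Section 5 gives problems that attain them, and Section 6 concludes.

## 2. Preliminaries

Our reference for Jordan algebras is [9]. We write $r$ for the rank of $\mathcal V$, $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, $L_xy=x\circ y$ and $P(x)=2L_x^2-L_{x^2}$. The relation $x\ge y$ means $x-y\in\mathcal K$. If $x,y\ge0$, then $\|x\|\le\operatorname{tr}x$, and $\langle x,y\rangle=0$ is equivalent to $x\circ y=0$.

Let $c$ be an idempotent and $\bar c=e-c$. The eigenspaces of $L_c$ give the orthogonal Peirce decomposition $\mathcal V=\mathcal V_1\oplus\mathcal V_{1/2}\oplus\mathcal V_0$, and we write $x=x_1+x_{1/2}+x_0$. The spaces $\mathcal V_1,\mathcal V_0$ are subalgebras with units $c,\bar c$. Inverses of their elements are taken in these subalgebras. We use the following facts, and their versions with the indices $1$ and $0$ exchanged; see [9, Chapter IV] and, for (P3), [10].

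**(P1)** $\mathcal V_1\circ\mathcal V_0=\{0\}$, $(\mathcal V_1+\mathcal V_0)\circ\mathcal V_{1/2}\subset\mathcal V_{1/2}$ and $\mathcal V_{1/2}\circ\mathcal V_{1/2}\subset\mathcal V_1+\mathcal V_0$. If $x\ge0$, then $x_1,x_0\ge0$.

**(P2)** If $a\in\mathcal V_1$ and $a'\in\mathcal V_0$, then $L_a$ and $L_{a'}$ commute. If $a\ge tc$, then $L_a\succeq\frac t2I$ on $\mathcal V_{1/2}$. For $t>0$ we also have $L_{a^{-1}}=\frac14L_a^{-1}$ there.

**(P3)** If $x_1\ge tc$ for some $t>0$, then $P(x_{1/2})x_1^{-1}\in\mathcal K\cap\mathcal V_0$, and $x\ge0$ if and only if $x_0\ge P(x_{1/2})x_1^{-1}$.

For positive definite $a\in\mathcal V_1$, $a'\in\mathcal V_0$ and $u\in\mathcal V_{1/2}$, (P1) and (P2) give

$$\langle P(u)a^{-1},a'\rangle=2\langle a^{-1}\circ u,a'\circ u\rangle=\tfrac12\langle L_a^{-1}u,L_{a'}u\rangle. \tag{2.1}$$

We also need a standard existence result [18, Chapter 12].

**(E)** If $G\colon\mathcal V\to\mathcal V$ is continuous and strongly monotone and $\psi$ is closed, proper and convex, then $0\in G(x)+g+\partial\psi(x)$ has a unique solution, which depends continuously on $g\in\mathcal V$.

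The following assumption is in force throughout.

**Assumption 2.1.** The map $F$ is monotone and differentiable, $F'$ is locally Lipschitz continuous, and $\Omega\ne\emptyset$.

**Lemma 2.2.** *Let $\varepsilon\ge0$ and $p=\frac12\varphi(\varepsilon,x,y)$. Then $x-p\ge0$, $y-p\ge0$ and $(x-p)\circ(y-p)=\frac\varepsilon2e$. Conversely, if $x,y\ge0$ and $x\circ y=\frac\varepsilon2e$, then $p=0$.*

Proof. With $w=x-y$, the elements $x-p$ and $y-p$ equal $\frac12(\sqrt{w^2+2\varepsilon e}\pm w)$. The first claim follows from the spectral decomposition of $w$. The second follows from $(x+y)^2=w^2+4x\circ y$. □

For $z=(0,x,y)\in\Omega$ put $\omega(z)=\lambda_{\min}(x+y)$. The set of *strictly complementary* solutions is $\Omega_+=\{z\in\Omega:\omega(z)>0\}$.

**Lemma 2.3.** *The set $\Omega$ is closed and convex. Let $(0,\hat x,\hat y)\in\Omega_+$, and let $c$ be the sum of the spectral idempotents of $\hat x-\hat y$ with positive eigenvalues. Then $\Omega\subset\{0\}\times\mathcal V_1\times\mathcal V_0$.*

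Proof. Closedness is clear. For two solutions $(0,x^i,y^i)$, monotonicity gives $\langle x^1,y^2\rangle+\langle x^2,y^1\rangle\le0$, so both terms vanish. A convex combination $(x,y)$ therefore has $x,y\ge0$ and $\langle x,y\rangle=0$. Averaging the inequalities

$$\langle\xi,F(\xi)\rangle-\langle\xi,y^i\rangle-\langle x^i,F(\xi)\rangle\ge0$$

gives $\langle\xi-x,F(\xi)-y\rangle\ge0$ for all $\xi$. Taking $\xi=x+sh$ with $s\downarrow0$, we obtain $y=F(x)$.

Since $\hat x+\hat y=\sqrt{(\hat x-\hat y)^2}$ is positive definite, $\hat x$ and $\hat y$ are positive definite in $\mathcal V_1$ and $\mathcal V_0$, respectively. Every solution has $\langle x,\hat y\rangle=0$. Hence $x\circ\bar c=0$, that is, $x\in\mathcal V_1$. Likewise $y\in\mathcal V_0$. □

Suppose that $\Omega_+\neq\emptyset$. Peirce components will refer to the above $c$. For $z\in\Omega$, the inequality $\omega(z)\ge t$ then means $x\ge tc$ and $y\ge t\bar c$. Since $\omega$ is concave, we can fix $\hat z=(0,\hat x,\hat y)\in\Omega_+$ with $\|\hat z-z^*\|\le b/2$. Put $\hat\omega=\omega(\hat z)$ and $z^{[s]}=(1-s)z+s\hat z$ for $s\in[0,1]$. Then

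$$\|z^{[s]}-z^*\|\le b-\tfrac12sb\quad(z\in N),\qquad \omega(z^{[s]})\ge s\hat\omega\quad(z\in\Omega). \tag{2.2}$$

Near $z=(0,x,y)\in\Omega_+$, formula (1.2) defines a $C^1$ map, also for negative $\varepsilon$, and

$$H'(z)(\tau,h,k)=\bigl(\tau,\ k-F'(x)h,\ L_{x+y}^{-1}(2x\circ k+2y\circ h-\tau e)\bigr).$$

The Peirce components of the last entry are

$$2k_1-\tau x^{-1},\qquad 2(L_x+L_y)^{-1}(L_xk_{1/2}+L_yh_{1/2}),\qquad 2h_0-\tau y^{-1}. \tag{2.3}$$

Let $T$ be the linear space parallel to $\operatorname{aff}\Omega$, and define

$$\sigma(z)=\min\{\|H'(z)d\|:\ d\perp T,\ \|d\|=1\}.$$

Convexity of $\Omega$ gives $T\subset\ker H'(z)$, so

$$\|H'(z)d\|\ge\sigma(z)\operatorname{dist}(d,T)\quad\forall\,d. \tag{2.4}$$

For small $t>0$ we set

$$\rho(t)=\min\{\|H(z)\|:z\in N,\ \operatorname{dist}(z,\Omega)=t\},$$

$$\sigma_N(t)=\min\{\sigma(z):z\in\Omega\cap N,\ \omega(z)\ge t\}.$$

Let $\ell$ be the Lipschitz constant of $F'$ on $\{\|x-x^*\|\le b+1\}$, so that $\ell=0$ for affine $F$. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the problem, $N$ and $\hat z$.

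## 3. The error bound and the Jacobian matrix

Consider the condition

$$z=(0,x,y)\in N\cap\operatorname{aff}\Omega,\quad x,y\ge0\quad\Longrightarrow\quad z\in\Omega. \tag{3.1}$$

It holds automatically when $F$ is real analytic. In that case $y-F(x)$ and $\langle x,y\rangle$ vanish on a relatively open subset of $\operatorname{aff}\Omega$, hence on all of it.

The first part of the next proof adapts the familiar square-root behavior of degenerate central paths, see [17].

**Lemma 3.1.** *If (1.3) holds with $\theta>1/2$, then $\Omega_+\ne\emptyset$ and (3.1) holds.*

Proof. If either conclusion fails, we construct points of $N$ with $0<\|H(z)\|\to0$ and $\|H(z)\|=O(\operatorname{dist}(z,\Omega)^2)$. This contradicts (1.3).

Suppose that $\Omega_+=\emptyset$, and let $\Lambda,\varepsilon>0$. By (E) with $\psi=-\frac\varepsilon2\log\det$, there is $x\in\operatorname{int}\mathcal K$ with

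$$y:=F(x)+\Lambda\varepsilon(x-x^*)=\tfrac\varepsilon2x^{-1}.$$

Monotonicity gives

$$\Lambda\varepsilon\|x-x^*\|^2\le\langle x-x^*,y-y^*\rangle\le\langle x,y\rangle=\tfrac12r\varepsilon.$$

For a large fixed $\Lambda$ and all small $\varepsilon$, the point $z=(\varepsilon,x,y)$ therefore lies in $N$. Lemma 2.2 gives $\varphi(z)=0$, so $\|H(z)\|=O(\varepsilon)$ and $x+y\ge\sqrt{2\varepsilon}\,e$. Since $\omega=0$ on $\Omega$, we get $\operatorname{dist}(z,\Omega)\ge\sqrt\varepsilon$.

Suppose next that $\Omega_+\ne\emptyset$ and that $z$ violates (3.1). Its projection $\bar z$ onto $\Omega$ lies in $N$. For $s\in(0,1]$, the point $\bar z+s(z-\bar z)$ has distance $s\|z-\bar z\|$ from $\Omega$, and $\varphi$ vanishes there by Lemmas 2.2 and 2.3. The derivative of $y-F(x)$ at $\bar z$ vanishes on $T$. Hence the residual at this point is $O(s^2)$. □

In the next three lemmas we assume $\Omega_+\ne\emptyset$. The first shows that the unbounded terms $x^{-1},y^{-1}$ in (2.3) do no harm.

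**Lemma 3.2.** *There is $\sigma_0>0$ with the following property. Let $z=(0,x,y)\in\Omega_+\cap N$ and $\sigma=\sigma(z)\le\sigma_0$. Then there are $h_1\in\mathcal V_1$, $k_0\in\mathcal V_0$ and $w\in\mathcal V_{1/2}$ such that $u=L_xw$, $v=-L_yw$ and $d=(0,h_1+u,k_0+v)$ satisfy*

$$\|d\|\le2,\qquad \operatorname{dist}(d,T)\ge\tfrac12,$$

$$\|k_0+v-F'(x)(h_1+u)\|\lesssim\sigma,\qquad 0\le-\langle u,v\rangle\lesssim\sigma.$$

Proof. Put $M=F'(x)$, which is positive semidefinite, though not necessarily symmetric. Take a unit vector $(\tau,h,k)\perp T$ with $\|H'(z)(\tau,h,k)\|=\sigma$.

Let $p=\hat x-x\in\mathcal V_1$ and $q=\hat y-y\in\mathcal V_0$. Since $(0,p,q)\in T$, we have $Mp=q$ and $\langle p,Mp\rangle=0$. Thus $M^\top p=-q$, and

$$\langle k_1,p\rangle+\langle h_0,q\rangle=\langle k-Mh,p\rangle=O(\sigma).$$

By (2.3), $k_1=\frac\tau2x^{-1}+O(\sigma)$ and $h_0=\frac\tau2y^{-1}+O(\sigma)$. Substitution gives

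$$\tau\bigl(\langle x^{-1},\hat x\rangle+\langle y^{-1},\hat y\rangle-r\bigr)=O(\sigma).$$

Since $|\tau|\le\sigma$, it follows that $|\tau|(\operatorname{tr}x^{-1}+\operatorname{tr}y^{-1})\lesssim\sigma$. Hence $k_1,h_0=O(\sigma)$.

Let $w=(L_x+L_y)^{-1}(h_{1/2}-k_{1/2})$. By (P2) and (2.3),

$$h_{1/2}-u=k_{1/2}-v=(L_x+L_y)^{-1}(L_xk_{1/2}+L_yh_{1/2})=O(\sigma).$$

So $d=(\tau,h,k)+O(\sigma)$, which gives the first three claims for small $\sigma_0$. Finally, $-\langle u,v\rangle=\langle L_xL_yw,w\rangle\ge0$, while

$$\langle u,v\rangle=\langle h_1+u,k_0+v\rangle=\langle h_1+u,M(h_1+u)\rangle+O(\sigma).$$

Positive semidefiniteness of $M$ gives the last claim. □

Taylor expansion of $H$ cannot compare $\rho(t)$ with $t\sigma_N(t)$. Where $\omega(z)=t$, the second derivatives of $\varphi$ in $(x,y)$ can be of size $1/t$. A step of length $t$ then gives only the useless remainder bound $O(t)$. In both directions we use instead a Schur complement estimate and a regularized correction. The correction follows the idea of the Brøndsted-Rockafellar theorem for monotone operators, see [5].

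**Lemma 3.3.** *For all small $t>0$ there is $\zeta\in N$, with first entry zero, such that $\operatorname{dist}(\zeta,\Omega)=t$ and $\|H(\zeta)\|\lesssim t\sigma_N(t)+\ell t^2$.*

Proof. Choose $z=(0,x,y)\in\Omega\cap N$ with $\omega(z)\ge t$ and $\sigma:=\sigma(z)=\sigma_N(t)$. There is a unit vector $\nu\perp T$ with first entry zero. The point $\hat z+t\nu$ has distance $t$ from $\Omega$ and residual $O(t)$. We may therefore assume that $\sigma$ is below any prescribed positive constant. Take $h_1,k_0,w,u,v,d$ from Lemma 3.2.

*Step 1: a nearly complementary pair.* Let $\beta=\max\{8/\hat\omega,18/b\}$ and $z'=(0,x',y')=z^{[\beta t]}\in\Omega$. For $s\in[0,4t]$ put $\tilde x=x'+sh_1$ and $\tilde y=y'+sk_0$. We have $\|sh_1\|,\|sk_0\|\le8t$ and $\omega(z)\ge t$. Hence, if $\beta t\le1/2$,

$$\tfrac12x\le\tilde x\le Cx,\qquad \tfrac12y\le\tilde y\le Cy \tag{3.2}$$

for a constant $C$. Define

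$$\xi=\tilde x+su+s^2P(u)\tilde x^{-1},\qquad \eta=\tilde y+sv+s^2P(v)\tilde y^{-1}.$$

By (P3), $\xi,\eta\ge0$, and the last summands are $\xi_0$ and $\eta_1$. By (2.1), (3.2) and (P2),

$$\langle\xi_0,y\rangle=\tfrac12s^2\langle L_{\tilde x}^{-1}u,L_yu\rangle\le s^2\langle L_x^{-1}u,L_yu\rangle=-s^2\langle u,v\rangle\lesssim t^2\sigma.$$

In the same way $\langle\eta_1,x\rangle\lesssim t^2\sigma$. Using $\omega(z)\ge t$ and (3.2), we obtain

$$\|\xi_0\|+\|\eta_1\|\lesssim t\sigma,\qquad \langle\xi,\eta\rangle=\langle\tilde x,\eta_1\rangle+s^2\langle u,v\rangle+\langle\xi_0,\tilde y\rangle\le C_1t^2\sigma. \tag{3.3}$$

Both $x'$ and $\xi$ are within $O(t)$ of $x$, so $F(\xi)=y'+F'(x)(\xi-x')+O(\ell t^2)$. Lemma 3.2 now shows that $g=\eta-F(\xi)$ satisfies $\|g\|\lesssim t\sigma+\ell t^2$.

*Step 2: correction.* For $\Lambda>0$ put

$$G(p)=F(p)+g+\Lambda\sigma(p-\xi),$$

so that $G(\xi)=\eta$. If $\sigma>0$, let $p$ be the solution of the SCCP for $G$ given by (E). If $\sigma=0$, take $p=\xi$, which is a solution by (3.3). Put $q=G(p)$. Then

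$$\Lambda\sigma\|p-\xi\|^2\le\langle p-\xi,q-\eta\rangle\le\langle\xi,\eta\rangle,$$

and in both cases $\|p-\xi\|\le t\sqrt{C_1/\Lambda}$.

Fix $\Lambda$ so large that $\|(p,q)-(\xi,\eta)\|\le t/2$ whenever $\Lambda\sigma\le1$. We may assume that $\Lambda\sigma\le1$ and, by (3.3), that $\|(\xi_0,\eta_1)\|\le t/2$. Then $\zeta(s)=(0,p,q)$ satisfies

$$\|\zeta(s)-z'-sd\|\le t,\qquad \|H(\zeta(s))\|=\|g+\Lambda\sigma(p-\xi)\|\lesssim t\sigma+\ell t^2.$$

In particular $\|\zeta(s)-z'\|\le9t$, so $\zeta(s)\in N$ by (2.2). The curve $\zeta(s)$ is continuous, $\zeta(0)=z'\in\Omega$, and

$$\operatorname{dist}(\zeta(4t),\Omega)\ge4t\operatorname{dist}(d,T)-t\ge t.$$

Some $s\in[0,4t]$ therefore gives distance exactly $t$. □

**Lemma 3.4.** *If (3.1) holds, then $t\sigma_N(t)\lesssim\rho(t)+\ell t^2$ for all small $t>0$.*

Proof. Choose $z'=(\varepsilon,x',y')\in N$ at distance $t$ from $\Omega$ with $\rho:=\|H(z')\|=\rho(t)>0$. Since $\sigma_N(t)\le\sigma(\hat z)$, we may assume that $\rho/t$ is below any prescribed positive constant. By Lemma 2.2 there is $\zeta=(0,\xi,\eta)$ with

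$$\|\zeta-z'\|\le\rho,\qquad \xi,\eta\ge0,\qquad \xi\circ\eta=\tfrac\varepsilon2e,\qquad \|\eta-F(\xi)\|\lesssim\rho.$$

We have $\langle\xi-\hat x,F(\xi)-\hat y\rangle\ge0$ and $\langle\xi,\eta\rangle\le r\rho/2$. Hence $\langle\xi,\hat y\rangle+\langle\eta,\hat x\rangle\lesssim\rho$, and

$$\|\xi_0\|+\|\eta_1\|\le\operatorname{tr}\xi_0+\operatorname{tr}\eta_1\lesssim\rho. \tag{3.4}$$

*Step 1: distance from the affine hull.* Let $z''\in N$ be the projection of $z'$ onto $\operatorname{aff}\Omega$, and put $\delta=\|z'-z''\|\le t$. The last two entries of $z''$ are bounded below by $-(\delta+\rho)c$ and $-(\delta+\rho)\bar c$. By (3.1), $(z'')^{[s]}\in\Omega$ for $s=(\delta+\rho)/\hat\omega$. Thus $t\le\delta+2bs\lesssim\delta+\rho$. As $\rho/t$ is small, there is a constant $\delta_0>0$ with

$$\operatorname{dist}(\zeta,\operatorname{aff}\Omega)\ge\delta_0t. \tag{3.5}$$

*Step 2: choice of a solution.* Let $\bar z=(0,\bar x,\bar y)\in N$ be the projection of $z'$ onto $\Omega$, so that $\|\zeta-\bar z\|\le2t$. Put $z=(0,x,y)=\bar z^{[t/\hat\omega]}$. Then $z\in\Omega\cap N$, $\omega(z)\ge t$ and $\|\zeta-z\|\lesssim t$. For $t\le\hat\omega/2$,

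$$2x\ge\bar x+2tc\ge\xi_1,\qquad 2y\ge\bar y+2t\bar c\ge\eta_0.$$

Write $u=\xi_{1/2}$ and $v=\eta_{1/2}$; both are $O(t)$. Since $2x+u+\xi_0\ge\xi\ge0$, (P3) and (2.1) give $\langle L_x^{-1}u,u\rangle\le8\operatorname{tr}\xi_0$. The same argument applies to $v$. With all operators restricted to $\mathcal V_{1/2}$, (3.4) yields

$$\|L_x^{-1/2}u\|^2+\|L_y^{-1/2}v\|^2\lesssim\rho. \tag{3.6}$$

Because $(\xi\circ\eta)_{1/2}=0$,

$$f:=L_xv+L_yu=L_{x-\xi_1}v+L_{y-\eta_0}u-\xi_0\circ v-\eta_1\circ u.$$

Put $Q=(L_xL_y)^{-1/2}$, and recall that $L_x,L_y\succeq\frac t2I$. By (P2) and (3.6),

$$\|QL_{x-\xi_1}v\|=\|L_x^{-1/2}L_{x-\xi_1}L_y^{-1/2}v\|\lesssim\sqrt{t\rho}.$$

The second term of $f$ is treated in the same way. The last two terms are $O(t\rho)$, and $\|Q\|\le2/t$. Consequently

$$\|Qf\|^2\lesssim t\rho. \tag{3.7}$$

*Step 3: correction.* Let $M=F'(x)$ and $\gamma=\Lambda\rho/t$ with $\Lambda>0$. Consider the following square linear system in $h\in\mathcal V$, where $k=(M+\gamma I)h$:

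$$h_0=0,\qquad k_1=0,\qquad L_xk_{1/2}+L_yh_{1/2}=-f.$$

Any solution satisfies

$$\gamma\|h\|^2\le\langle h,k\rangle=\langle QL_yh_{1/2},QL_xk_{1/2}\rangle\le\tfrac14\|Qf\|^2.$$

Applied to the homogeneous system, this estimate shows that the system is nonsingular. By (3.7), its solution satisfies $\|h\|\lesssim t/\sqrt\Lambda$. Fix $\Lambda$ so large that $\|(h,k)\|\le\delta_0t/4$ whenever $\gamma\le1$. We may assume that $\gamma\le1$ and $\|(\xi_0,\eta_1)\|\le\delta_0t/4$. By (3.5), the vector

$$d=(0,\ \xi-\xi_0-x+h,\ \eta-\eta_1-y+k)$$

has $\operatorname{dist}(d,T)\ge\delta_0t/2$. By (2.3), the first and third entries of $H'(z)d$ vanish. The second is

$$[\eta-y-M(\xi-x)]-\eta_1+M\xi_0+\gamma h=O(\rho+\ell t^2).$$

The claim follows from (2.4) and $\sigma_N(t)\le\sigma(z)$. □

Lemmas 3.3 and 3.4 together give the main formula.

**Theorem 3.5.** *Suppose that Assumption 2.1 and (3.1) hold and that $\Omega_+\ne\emptyset$. Then, for all small $t>0$,*

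$$\rho(t)+\ell t^2\asymp t\,\sigma_N(t)+\ell t^2.$$

*This remains true if the minimum defining $\rho(t)$ is restricted to $\varepsilon=0$. For affine $F$ it reads $\rho(t)\asymp t\sigma_N(t)$.*

**Theorem 3.6.** *Suppose that Assumption 2.1 holds, and let $\theta\in(1/2,1]$. The error bound (1.3) holds if and only if*

1. *$\Omega_+\ne\emptyset$;*
2. *(3.1) holds, which is automatic for real analytic $F$;*
3. *there is $C>0$ such that $\sigma(z)\ge C^{-1}\omega(z)^{1/\theta-1}$ for all $z\in\Omega_+\cap N$.*

Proof. The first two conditions are necessary by Lemma 3.1, so assume them. By compactness of $N$, (1.3) is equivalent to $\rho(t)\gtrsim t^{1/\theta}$ for small $t$. Since $1/\theta<2$, Theorem 3.5 turns this into $\sigma_N(t)\gtrsim t^{1/\theta-1}$ on some interval $(0,t_0]$. The third condition clearly implies this inequality. For the converse take $t=\min\{\omega(z),t_0\}$ and use the boundedness of $\omega$ on $\Omega\cap N$. □

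**Corollary 3.7.** *Let $F$ be monotone and real analytic. An error bound of order one holds on $N$ if and only if $\Omega_+\ne\emptyset$ and, on $\Omega_+\cap N$, the matrices $H'(z)$ have nullity $\dim\Omega$ and uniformly bounded Moore-Penrose inverses. If $z^*$ is isolated, it holds if and only if $z^*\in\Omega_+$ and $H'(z^*)$ is nonsingular.*

Proof. We have $\sigma(z)>0$ exactly when $\ker H'(z)=T$, and then $\|H'(z)^\dagger\|=1/\sigma(z)$. If $z^*$ is isolated, convexity gives $\Omega=\{z^*\}$. □

**Remark.**

(1) We have $\varphi(0,x,y)=2(x-\Pi_{\mathcal K}(x-y))$, so $H(0,x,y)$ is the natural residual in slack form. The second construction in Lemma 3.1 also has $\varepsilon=0$. Hence, when $\Omega_+\ne\emptyset$, Theorem 3.6 and all results below hold for the natural residual as well.

(2) Monotonicity cannot be dropped. For $\mathcal V=\mathbb R$ and $F(x)=-x$, the only solution is $z=0$, which is not strictly complementary. Yet $\|z\|\lesssim\|H(z)\|$, because $|\varphi|\ge|x-y|-|x+y|$.

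## 4. The best order for affine problems

In this section $F$ is affine and monotone with linear part $M$, and $\Omega_+\ne\emptyset$. Perturbing $\hat z$ shows that $T=\{(0,h,Mh):h\in\mathcal V_1,\ Mh\in\mathcal V_0\}$. Define

$$\mathcal L=\{(u,v)\in\mathcal V_{1/2}^2:\ M(h_1+u)=k_0+v\ \text{ for some }h_1\in\mathcal V_1,\ k_0\in\mathcal V_0\}.$$

Monotonicity gives $\langle u,v\rangle\ge0$ on $\mathcal L$. For $z=(0,x,y)\in\Omega_+$, let $D=(L_x+L_y)^{-1}L_y$ on $\mathcal V_{1/2}$, and put

$$R_z(u,v)=Du+(I-D)v,$$

$$\alpha(z)=\min\bigl(\{1\}\cup\{\|R_z(u,v)\|:(u,v)\in\mathcal L,\ \|(u,v)\|=1\}\bigr).$$

The operator $D$ is symmetric with $0\prec D\prec I$, so $\|R_z\|\le1$.

**Lemma 4.1.** *On $\Omega_+\cap N$ we have $\sigma(z)\asymp\alpha(z)\gtrsim\omega(z)$.*

Proof. By (2.3), $H'(z)$ is uniformly bounded on vectors with $\tau=0$, so $\sigma(z)\lesssim1$. A unit vector $(u,v)\in\mathcal L$ gives $d=(0,h_1+u,k_0+v)$ with $\operatorname{dist}(d,T)\ge1$ and $\|H'(z)d\|=2\|R_z(u,v)\|$. Thus $\sigma(z)\lesssim\alpha(z)$.

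For the reverse inequality we may assume that $\sigma=\sigma(z)$ is small. The vector $d$ of Lemma 3.2 has $R_z(u,v)=0$. It lies within $O(\sigma)$ of a vector $d'$ in the fixed subspace

$$\{(0,h,Mh):\ h_0=0,\ (Mh)_1=0\}.$$

Taking $\mathcal V_{1/2}$-components maps this subspace onto $\mathcal L$, with kernel $T$. The image $(u',v')$ of $d'$ therefore has norm $\gtrsim1$, and $R_z(u',v')=O(\sigma)$. Hence $\alpha(z)\lesssim\sigma$.

Finally, for a unit vector $(u,v)\in\mathcal L$,

$$\langle R_z(u,v),u+v\rangle=\langle Du,u\rangle+\langle(I-D)v,v\rangle+\langle u,v\rangle\gtrsim\omega(z).$$

This gives $\alpha(z)\gtrsim\omega(z)$. □

**Theorem 4.2.** *Let $F$ be affine and monotone with $\Omega_+\ne\emptyset$. Then $\sigma_N(t)\asymp t^\kappa$ for a rational $\kappa\in[0,1]$, and the largest $\theta$ for which (1.3) holds is*

$$\theta^*=\frac1{1+\kappa}\in\mathbb Q\cap[\tfrac12,1].$$

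*Conversely, every rational number in $[1/2,1]$ equals $\theta^*$, for all $b>0$, at some solution of such a problem over a product of three-dimensional second-order cones.*

Proof. The function $\sigma_N$ is semialgebraic, and $t\lesssim\sigma_N(t)\lesssim1$ by Lemma 4.1. As $t\downarrow0$, a positive semialgebraic function is asymptotic to a multiple of a rational power of $t$ [4]. This gives $\kappa$, and Theorem 3.5 gives $\rho(t)\asymp t^{1+\kappa}$. The converse is proved in Example 5.1. □

The inequality $\theta^*\ge1/2$ is the counterpart of the known square-root bounds [8], [16], [19]. For second-order cones and polyhedral solution sets, the list of orders becomes finite.

**Theorem 4.3.** *Let $F$ be affine and monotone with $\Omega_+\ne\emptyset$. Suppose that $\mathcal K$ is a product of $m$ second-order cones and an orthant, and that $\Omega$ is polyhedral. Then, for small $b$, either $\theta^*=1$ or $\theta^*=n/(n+1)$ for an integer $1\le n\le m$. Each value $n/(n+1)$ occurs with $m=n$.*

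Proof. The space $\mathcal V_{1/2}$ splits over the second-order factors. On the part belonging to the $i$th factor, $2L_x=\lambda_i(z)I$ and $2L_y=\mu_i(z)I$. Here $\lambda_i,\mu_i$ are linear functions that are at least $\omega(z)$ on $\Omega$. In an adapted orthonormal basis, $D$ is diagonal with entries $D_j$ of the form $\mu_i/(\lambda_i+\mu_i)$.

*Step 1: reduction to ratios.* Let $\mathcal L_0$ consist of the nonzero $(u,v)\in\mathcal L$ with $u_jv_j=0$ for every coordinate $j$. For such a vector put

$$\pi_{u,v}(z)=\max\bigl(\{D_j:u_j\ne0\}\cup\{1-D_j:v_j\ne0\}\bigr).$$

Only finitely many different functions arise. We claim that

$$\alpha(z)\asymp\min\bigl(\{1\}\cup\{\pi_{u,v}(z):(u,v)\in\mathcal L_0\}\bigr). \tag{4.1}$$

The upper bound on $\alpha(z)$ is immediate. For the lower bound, let $(u,v)\in\mathcal L$ be a unit vector such that $R=R_z(u,v)$ has small norm $\alpha(z)$. Since $R_z(u-R,v-R)=0$, the vector $(u-R,v-R)$ lies in an orthant $\mathcal O$ on which all products $u_jv_j$ are nonpositive. Hoffman's bound [11] gives $(u',v')\in\mathcal L\cap\mathcal O$ within $O(\alpha(z))$ of $(u,v)$.

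By monotonicity, the polyhedral cone $\mathcal L\cap\mathcal O$ is contained in $\mathcal L_0\cup\{0\}$. Expand $(u',v')$ in a fixed finite set of generators of this cone. Some generator $(u'',v'')$ has coefficient $\gtrsim1$, and there is no cancellation inside an orthant. So $u''_j\ne0$ implies $|u'_j|\gtrsim1$ and $v'_j=0$, whence

$$D_j\lesssim\|R_z(u',v')\|\lesssim\alpha(z).$$

Likewise $v''_j\ne0$ implies $1-D_j\lesssim\alpha(z)$. This proves (4.1).

*Step 2: order of one ratio.* Fix $\pi=\pi_{u,v}$, and let $\pi_N(t)$ be its minimum over $\{z\in\Omega\cap N:\omega(z)\ge t\}$. By (4.1) and Lemma 4.1, it suffices to show that $\pi_N(t)\asymp1$ or $\pi_N(t)\asymp t^{1/n}$ with $1\le n\le m$.

If one factor meets the supports of both $u$ and $v$, then $\pi\ge1/2$. Otherwise

$$\pi=\max_{i\in J_0}\frac{a_i}{a_i+a'_i},\qquad \{a_i,a'_i\}=\{\lambda_i,\mu_i\},\qquad 1\le|J_0|\le m.$$

If some $a_i(z^*)>0$, then $\pi\gtrsim1$ for small $b$. Assume therefore that all $a_i(z^*)=0$, and define recursively

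$$\Omega_l=\{z\in\Omega:a_i(z)=0\ \ \forall\,i\in J_l\},\qquad J_{l+1}=\{i\in J_l:a'_i=0\text{ on }\Omega_l\}.$$

Each $\Omega_l$ contains $z^*$. For nonempty $J_l$ put $A_l=\max_{i\in J_l}a_i$. Hoffman's bound gives $a'_i\lesssim A_l$ on $\Omega$ for $i\in J_{l+1}$. At points of $\Omega_+\cap N$ with $\pi\le1/2$ we have $a_i\le2\pi a'_i$, and hence

$$A_0\lesssim\pi,\qquad A_{l+1}\lesssim\pi A_l.$$

If $J_{l+1}=J_l\ne\emptyset$ for some $l$, this forces $\pi\gtrsim1$. Otherwise $J_n=\emptyset\ne J_{n-1}$ for some $1\le n\le m$. Then $\omega\le A_{n-1}\lesssim\pi^n$, so $\pi_N(t)\gtrsim t^{1/n}$.

For the matching bound, use convexity to choose, for each $l<n$, a point $z^l\in\Omega_l\cap N$ with $a'_i(z^l)>0$ for all $i\in J_l\setminus J_{l+1}$. Put $z^n=\hat z$ and

$$z(s)=\frac{z^0+sz^1+\dots+s^nz^n}{1+s+\dots+s^n}\in\Omega\cap N,\qquad 0<s\le1.$$

Then $\omega(z(s))\gtrsim s^n$. For $i\in J_l\setminus J_{l+1}$ we have $a_i(z(s))\lesssim s^{l+1}$ and $a'_i(z(s))\gtrsim s^l$. Thus $\pi(z(s))\lesssim s$, and $\pi_N(t)\lesssim t^{1/n}$. The last assertion of the theorem is proved in Example 5.4. □

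For a single second-order cone, the setting of the experiments in [15], either $\mathcal V_{1/2}=\{0\}$ or $\Omega$ is polyhedral. Under the assumptions of this section, only the orders $1$ and $1/2$ can then occur on small balls.

## 5. Examples

We identify the three-dimensional second-order cone with the positive semidefinite cone in the space $\mathbb S^2$ of symmetric $2\times2$ matrices. The representation of rational powers by such blocks is classical [3]. The point of the construction is to impose a power inequality between an eigenvalue of $x$ and an eigenvalue of $y$ in the same factor.

**Example 5.1.** Let $0\le p\le q$ be integers with $q\ge2$, and let $\mathcal V=(\mathbb S^2)^q$, with blocks $x^0,\dots,x^{q-1}$. Put $c=(\operatorname{diag}(1,0),I,\dots,I)$. Let $\mathcal A\subset\mathcal V_1$ be the affine set given by

$$x^0=\begin{pmatrix}s_p&0\\0&0\end{pmatrix},\qquad x^j=\begin{pmatrix}s_{j-1}&s_j\\ s_j&s_{j+1}\end{pmatrix}\quad(1\le j<q),$$

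where $s_0=1$ and $s_1,\dots,s_q\in\mathbb R$. Define $g\in\mathcal V_1$ by $\langle g,x\rangle=x^{q-1}_{22}$, and set

$$F(x)=x_1-\Pi_{\mathcal A}(x_1)+\langle g,x\rangle\bar c-\langle\bar c,x\rangle g. \tag{5.1}$$

This is the gradient of $\frac12\operatorname{dist}(x_1,\mathcal A)^2$ plus a skew map, so $F$ is affine and monotone.

Every $x\in\mathcal A\cap\mathcal K$ is a solution, with $y=s_q\bar c$. The choice $s_j=2^{j^2}$ is strictly complementary, with idempotent $c$. By Lemma 2.3, every solution has $x\in\mathcal V_1$ and $F(x)\in\mathcal V_0$, so there are no other solutions. Let $z^*$ correspond to $s_1=\dots=s_q=0$.

The map $M$ vanishes on $\mathcal V_{1/2}$ and takes values in $\mathcal V_1+\mathcal V_0$. Hence $\mathcal L=\mathcal V_{1/2}\times\{0\}$ and

$$\alpha(z)=\frac{s_q}{s_p+s_q}.$$

On $\Omega_+$ the sequence $(s_j)$ is positive and log-convex, so $s_p\le s_q^{p/q}$. If $\omega(z)\ge t$, then $s_q\ge t$, and therefore $\alpha(z)\gtrsim t^{1-p/q}$.

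Conversely, the solution $z(t)$ with $s_j=t^{j/q}$ tends to $z^*$. For small $t$, the point $z(t)^{[t/\hat\omega]}$ lies in $N$ and has $\omega\ge t$, $s_q\asymp t$ and $s_p\asymp t^{p/q}$. By Lemma 4.1, $\kappa=1-p/q$, so

$$\theta^*=\frac q{2q-p}$$

for every $b>0$. These values exhaust $\mathbb Q\cap[1/2,1]$.

**Example 5.2.** The case $p=1$, $q=2$ has two cones and $\theta^*=2/3$. Here the extremal points can be checked by hand. Take $\varepsilon=0$, $y^1=0$ and, for small $s>0$,

$$x^0=\begin{pmatrix}s&s^2\\ s^2&s^3\end{pmatrix},\qquad x^1=\begin{pmatrix}1&s\\ s&s^2\end{pmatrix},\qquad y^0=\begin{pmatrix}s^4&-s^3\\ -s^3&s^2\end{pmatrix}.$$

Then $\varphi=0$ and $F(x)=s^2\bar c-s^3g$. Thus $\|H(z)\|\asymp s^3$, while $\operatorname{dist}(z,\Omega)\asymp s^2$.

**Example 5.3.** In Example 5.1 take $p=n\ge1$ and $q=n+1$, and replace the lower right entry of each $x^j$, $j\ge1$, by $s_q$. A strictly complementary solution is given by $s_1=\dots=s_n=1$, $s_q=2$. The constraints $s_j^2\le s_{j-1}s_q$ imply $s_j\le s_q^{1-2^{-j}}$ for $1\le j\le n$, and equality in all of them is feasible. The same argument gives $\kappa=2^{-n}$. Thus the error bound of order one can fail by a margin that is exponentially small in the number of cones.

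**Example 5.4.** Let $\mathcal V=(\mathbb S^2)^n\times\mathbb R$. In the $i$th block let $c_i=\operatorname{diag}(1,0)$ and $\bar c_i=\operatorname{diag}(0,1)$, and let $w_i$ be an off-diagonal matrix of norm one. Let $c_{n+1}$ be the unit of $\mathbb R$. Put $F(x)=Mx-c_1$, where

$$M=c_1\otimes c_1+\sum_{i=1}^n(\bar c_i\otimes c_{i+1}-c_{i+1}\otimes\bar c_i)+\sum_{i=1}^{n-1}(w_i-w_{i+1})\otimes(w_i-w_{i+1})$$

and $(a\otimes a')x=\langle a',x\rangle a$. This map is monotone. The points

$$x=c_1+\sum_{i=1}^ns_ic_{i+1},\qquad y=\sum_{i=1}^ns_i\bar c_i,\qquad s\in\mathbb R^n_+,$$

are solutions, strictly complementary for $s>0$. By Lemma 2.3 there are no others. Let $z^*$ correspond to $s=0$.

The set $\mathcal L_0$ consists of the nonzero multiples of $(\sum_iw_i,0)$. The only ratio in (4.1) is therefore $\pi=\max_is_i/(s_i+s_{i-1})$, with $s_0=1$. The recursion in Theorem 4.3 gives $J_l=\{l+1,\dots,n\}$, so $\kappa=1/n$.

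| Example | Second-order cones | $\sigma_N(t)\asymp$ | $\theta^*$ |
|---|---|---|---|
| 5.1 | $q$ | $t^{1-p/q}$ | $q/(2q-p)$ |
| 5.2 | $2$ | $t^{1/2}$ | $2/3$ |
| 5.3 | $n+1$ | $t^{2^{-n}}$ | $2^n/(2^n+1)$ |
| 5.4 | $n$ | $t^{1/n}$ | $n/(n+1)$ |

Table 1. Best orders in the examples.

## 6. Conclusions

For a monotone analytic SCCP, the error bound of order one for (1.2) is itself a nonsingularity condition. It says that strictly complementary solutions exist and that, at those near $z^*$, the Jacobian is uniformly injective normal to the solution set. For affine monotone problems with a strictly complementary solution, the rate at which this uniformity is lost gives the best order of the error bound, which can be any rational number in $[1/2,1]$. Our results do not determine best orders at or below $1/2$ for nonlinear maps, or for problems without a strictly complementary solution.
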